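# A sharp accuracy threshold for surrogates in high-dimensional deterministic derivative-free optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-difference methods find an $\epsilon$-stationary point of a smooth function of $n$ variables with $\mathcal O(n\Lambda)$ evaluations. Here $\Lambda=L\Delta/\epsilon^2$, $L$ is the Lipschitz constant of the gradient, and $\Delta$ bounds the initial gap. Taminiau, Massart and Grapiglia accelerate such methods with surrogates trained on approximate gradients, and measure the gain by the number of surrogate steps that succeed. We ask when a gain can be guaranteed in advance. Suppose that a method is given a surrogate whose gradient is everywhere within $\delta$ of the true one. When $\delta/\epsilon$ and $\Lambda$ exceed an absolute constant $C$ and $n\ge C\Lambda^2\log\Lambda$, we prove that every deterministic method needs $\Omega(n\Lambda^{1-C\epsilon^2/\delta^2})$ evaluations in the worst case. A gradient error of only $\epsilon\sqrt{\log\Lambda}$ thus rules out any improvement beyond a constant factor. Conversely, for $\delta\ge\epsilon$, a new extrapolation method, which knows $L,\Delta,\delta$ and solves its surrogate subproblems exactly, needs $\mathcal O\big(n\Lambda e^{-c(\epsilon/\delta)\sqrt{\log\Lambda}}\big)$ evaluations. In the above regime, an unbounded speed-up is therefore possible exactly when $\delta=o(\epsilon\sqrt{\log\Lambda})$.

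## 1 Introduction

We consider the minimization of a possibly nonconvex function $f:\mathbb R^n\to\mathbb R$ whose values can be computed but whose derivatives are unavailable. Starting from $x_0$, we seek an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$ in the Euclidean norm. We make the usual assumptions.

**Assumption A1** $f(x_0)-\inf f\le\Delta$.

**Assumption A2** $\nabla f$ is $L$-Lipschitz continuous.

With $\Lambda=L\Delta/\epsilon^2$, gradient descent based on finite differences solves this problem in $\mathcal O(n\Lambda)$ evaluations; see, e.g., [6].

Taminiau, Massart and Grapiglia [12] fit a surrogate to the values and approximate gradients collected by such a method, using Sobolev learning [5]. After each outer iteration, they follow the surrogate for as long as $f$ decreases sufficiently. If $S$ surrogate steps succeed per outer iteration on average, the leading term of their complexity bound is multiplied by the *surrogate gain*
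$$\eta(S)=\frac{1+\frac{S}{2(n+1)}}{1+S}.$$
When $S\ge n$, that term no longer grows with $n$. However, $S$ is known only after the run, and the bound does not relate it to the quality of the surrogate. Bian and Xie [2] later observed experimentally that approximation accuracy alone predicts the benefit poorly.

We ask how accurate a surrogate must be for a gain to be guaranteed. To set the difficulty of training aside, we give the method a model whose gradient error is controlled on the whole space.

**Assumption A3** A continuously differentiable model $m$ is known, and $\|\nabla f(x)-\nabla m(x)\|\le\delta$ for all $x\in\mathbb R^n$.

Methods know $m,L,\Delta,\delta,\epsilon$, and only evaluations of $f$ are counted. If $\delta<\epsilon/2$, no evaluation is needed: the function $m(x)+\frac\epsilon2\|x-x_0\|$ is coercive, and its minimizers are $\epsilon$-stationary for $f$.

We show that this advantage disappears very quickly as $\kappa=\delta/\epsilon$ grows. Let $\mathrm{FE}^*$ be the smallest worst-case number of evaluations of a deterministic method under A1–A3. There are absolute constants $c,C>0$ such that, whenever
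$$\kappa\ge C,\qquad \Lambda\ge C,\qquad n\ge C\Lambda^2\log\Lambda, \tag{1}$$
we have
$$c\,e^{-C\omega^2}\ \le\ \frac{\mathrm{FE}^*}{n\Lambda}\ \le\ C\,e^{-c\,\omega},\qquad\text{where }\ \omega=\frac{\sqrt{\log\Lambda}}{\kappa}. \tag{2}$$
The ratio tends to zero if and only if $\omega\to\infty$, so the threshold is $\delta\asymp\epsilon\sqrt{\log\Lambda}$.

The closest lower bounds assume only A1–A2. Carmon, Duchi, Hinder and Sidford [4] showed that $\Omega(\Lambda)$ gradients are necessary in high dimension. For $n\gtrsim\Lambda\log\Lambda$, Peng, Tang and Jia [10] proved that deterministic methods need $\Omega(n\Lambda)$ values, and Xia and Yuan [13] proved this for randomized methods. The chain function of [4] has gradients of order $\epsilon\sqrt\Lambda$, so with $m\equiv0$ it covers only errors $\delta$ of that order. Our hard functions have gradients bounded by $\epsilon\sqrt{\log\Lambda}$, and (2) shows that no smaller order is possible. The lower bounds for Lipschitz functions in [8, 9] concern nonsmooth objectives and other notions of stationarity. Those for biased derivatives in [11] concern accuracies limited by the bias, whereas here exact values are available and $\epsilon\le\delta$.

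Our use of dyadic scales is inspired by Bourgain's theorem that a complete binary tree of depth $N$ has Euclidean distortion of order $\sqrt{\log N}$ [3], and by Kloeckner's proof of its lower bound [7]. The way we hide coordinates from the method follows [4, 10].

Section 2 presents the extrapolation method and its complexity bound. Section 3 constructs the hard functions. Section 4 proves the lower bound and applies it to the surrogate gain. Throughout, $\mathcal O(\cdot)$ hides absolute constants, which we do not optimize.

## 2 Surrogate-based extrapolation

Replacing $f$ by $x\mapsto L\epsilon^{-2}f(x_0+\epsilon x/L)$, and likewise for $m$, we may assume in the proofs that
$$L=\epsilon=1,\qquad x_0=0,\qquad \Delta=\Lambda,\qquad\delta=\kappa.$$
In this section, $\Lambda\ge1$ and $\kappa\ge1$. Let $K=\lceil\log_2(64\Lambda)\rceil$. For $0\le k\le K$, we rate a move from $x$ to $y$ by
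$$E_k(x,y)=\frac{f(x)-f(y)}{2^k}-\frac{\|y-x\|^2}{4^{k+1}}-\frac{2K-k}{64K}.$$

After each move, the method tries to repeat it with the help of the surrogate. A success saves half of the work at that scale. A failure implies that the next move must change direction or length, and this improves the rating of the two moves combined.

> **Algorithm 1:** $\texttt{Move}(j,x)$
>
> **Inputs:** A level $j\in\{0,\dots,K\}$ and a point $x$ at which $f$ is known.
>
> **Step 1.** If $j\ge1$, set $k=j-1$ and go to Step 2. Otherwise, compute the forward-difference gradient $g$ at $x$ with stepsize $h=1/(2\sqrt n)$. If $\|g\|\le3/4$, output $x$ and STOP all calls. If not, evaluate $f$ at $y=x-g/(2\|g\|)$ and return $y$.
>
> **Step 2.** Compute $y=\texttt{Move}(k,x)$ and set $p=2y-x$.
>
> **Step 3.** Evaluate $f$ at a point
> $$\hat z\in\operatorname*{argmin}_z\ \Big\{m(z)+\kappa\|z-p\|+2^{-k-2}\|z-y\|^2\Big\}.$$
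>
> **Step 4.** If $E_k(y,\hat z)\ge-\frac12E_k(x,y)$, return $\hat z$. Otherwise, return $\texttt{Move}(k,y)$.

As in [12], a surrogate step costs one evaluation. The subproblem in Step 3 requires no evaluation of $f$, although it may be computationally hard for a general $m$.

**Lemma 2.1.** *Suppose that A1 and A3 hold. Then $\hat z$ exists. For every $z$, with $w=2^{-k}\|z-p\|$,*
$$E_k(y,\hat z)\ge E_k(y,z)-2\kappa w, \tag{3}$$
$$E_{k+1}(x,z)=\frac{E_k(x,y)+E_k(y,z)}2+\frac1{64K}+\frac{w^2}{16}. \tag{4}$$

*Proof.* Since $f-m$ is $\kappa$-Lipschitz,
$$f(z)\le m(z)+\kappa\|z-p\|+f(p)-m(p)\le f(z)+2\kappa\|z-p\|.$$
By the first inequality and A1, the subproblem is coercive. Both inequalities, together with the optimality of $\hat z$, give
$$f(\hat z)+2^{-k-2}\|\hat z-y\|^2\le f(z)+2^{-k-2}\|z-y\|^2+2\kappa\|z-p\|,$$
which is (3). Identity (4) follows from $\|z-x\|^2=2\|y-x\|^2+2\|z-y\|^2-\|z-p\|^2$. ∎

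For a call that returns, let $Q$ be one plus the number of calls it generates, itself included. Set $\beta=1/(32\kappa\sqrt K)\le1$.

**Lemma 2.2.** *Suppose that A1–A3 hold and that $\texttt{Move}(k,x)$ returns $z$. Then $E=E_k(x,z)$ is positive and*
$$Q\le2^{k+1}\left(\frac{32E}{(1+\beta)^k}\right)^{1/8}. \tag{5}$$

*Proof.* For $k=0$, A2 gives $\|g-\nabla f(x)\|\le h\sqrt n/2=1/4$. Hence $\langle\nabla f(x),g/\|g\|\rangle\ge1/2$, and the step decreases $f$ by at least $1/4-1/8$. Thus $E\ge1/32$, while $Q=2$.

Now consider a call at level $k+1$, and let $E',Q'$ refer to its first recursive call. If $\hat z$ is accepted, (4) gives $E\ge E'/4$, and $Q=Q'+1\le\frac32Q'$. Then (5) follows from $\frac32(4(1+\beta))^{1/8}\le2$.

If $\hat z$ is rejected, let $E'',Q''$ refer to the second recursive call, and put $\bar E=(E'+E'')/2$. By (3) and the failed test,
$$2\kappa w\ge E''+E'/2\ge\bar E.$$
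By (4) and the arithmetic-geometric mean inequality,
$$E\ge\bar E+\frac1{64K}+\frac{\bar E^2}{64\kappa^2}\ge(1+\beta)\bar E.$$
Since $Q=Q'+Q''$, the concavity of $t\mapsto t^{1/8}$ yields (5). ∎

**Theorem 2.3.** *Suppose that A1–A3 hold, with $\Lambda\ge1$ and $\kappa\ge1$. In any dimension, $\texttt{Move}(K,x_0)$ outputs an $\epsilon$-stationary point after at most*
$$512\,(n+1)\,\Lambda\,\exp\!\left(-\frac{\sqrt{\log\Lambda}}{512\,\kappa}\right)$$
*evaluations of $f$.*

*Proof.* By Lemma 2.2, a call at level $k$ that returns decreases $f$ by more than $2^k/64$. Since $2^K\ge64\Lambda$, the top call cannot return. The method therefore stops in Step 1, at a point where $\|\nabla f\|\le3/4+1/4$.

At that time, $K+1$ calls are open. Every other call belongs to a completed child of an open call, and there is at most one such child at each level $k<K$. That child started from a point with $f\le f(x_0)$, so its rating satisfies $32E\le32\Lambda2^{-k}\le2^{K-k}$. By (5) and $K\ge6$, the total number of calls is at most
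$$K+1+2^{K+1}(1+\beta)^{-K/8}\sum_{i\ge1}2^{-3i/4}\le4\cdot2^K(1+\beta)^{-K/8}.$$
Each call itself makes at most $n+1$ evaluations, with $f(x_0)$ charged to the top call. It remains to use $2^K\le128\Lambda$, $\log(1+\beta)\ge\beta/2$ and $K\ge\log\Lambda$. ∎

Notice that the saving is unbounded for every fixed $\kappa$, even though $-\nabla m$ need not be a descent direction where $\|\nabla f\|\le\delta$.

## 3 Hard objectives with small gradients

Vector inequalities are understood componentwise. We fix two smooth nondecreasing functions:

- a switch $\chi$, with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $\chi'\le2$;
- an odd clipping function $\psi$, with $\psi(u)=u$ on $[-2,2]$, $\psi'\le1$, and $\psi'(u)=0$ for $|u|\ge3$. In particular, $|\psi|\le3$.

We also fix an integer $J\ge1$ and set $\alpha=\sqrt{5J}$ and $B=1600\alpha$.

**Definition 3.1.** An *$(N,H,\ell)$-chain* is a smooth function $g:\mathbb R^d\to\mathbb R$, with $d\le3N$, together with a *stage* $\mathrm{st}(i)\in\{1,\dots,N+1\}$ for each coordinate, such that the following properties hold.

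- **(P1)** Everywhere, $\nabla g\ge0$, $\|\nabla g\|\le B$ and $\|\nabla^2g\|\le\ell$. Where $g>H$, these norms are at most $B/40$ and $\ell/40$.
- **(P2)** If $y\ge-1$, then $g(y)\ge0$. If in addition $g(y)\le2H$, then $\|\nabla g(y)\|\ge1$.
- **(P3)** For $t\le N$, the restriction of $g$ to $D_t=\{y:|y_i|\le1\text{ whenever }\mathrm{st}(i)\ge t\}$ is at most $H$ and depends only on the coordinates of stage at most $t$.
- **(P4)** If $g(y)\le3H$, then $\langle\nabla g(y),y\rangle\le20H$.

The objective will be essentially $-g$. By (P2) and (P3), its $N$ stages must be discovered in order before the gradient can become small. We want $N$ to be large and comparable to $H$, with $B$ fixed. A variant of the function in [4] provides a short chain to start from.

**Lemma 3.2.** *There is a $(J,6J,\mathcal O(1))$-chain.*

*Proof.* With $y_0=2$ and $\mathrm{st}(i)=\min\{i,J+1\}$, let
$$g(y)=\sum_{i=1}^{3J}\chi(y_{i-1})\,(3+\psi(y_i)).$$
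Each $\partial_ig$ lies in $[0,13]$ and vanishes when $y_i\ge3$. The Hessian is tridiagonal with bounded entries. This gives (P1) and (P4), since $13\sqrt{3J}\le B/40$ and $117J\le20H$.

Clearly $g\ge0$. If $y\ge-1$ and $i$ is the first index with $y_i<2$, then $\partial_ig\ge1$. If there is no such index, then $g\ge15J>2H$. This proves (P2). On $D_t$, all terms with $i>t$ vanish, which proves (P3). ∎

### 3.1 A clock with few active coordinates

In the chain above, every completed stage may contribute to the gradient. We now avoid this by letting a single coordinate take over each completed dyadic block of stages.

Let $b=2^k$ with $0\le k\le J$. The dyadic intervals $I\subseteq\{0,\dots,b-1\}$ form a binary tree. We attach one coordinate $w_I$ to each of its $2b-1$ nodes.

**Lemma 3.3.** *There is a smooth function $\tau(w)$ with the following properties.*

1. *Everywhere, $\nabla\tau\ge0$, $\|\nabla\tau\|\le2$, $\|\nabla^2\tau\|=\mathcal O(1)$ and $\langle\nabla\tau(w),w\rangle\le\tau(w)+6$.*
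2. *If $w\ge-1$, then $\tau(w)\ge0$ and $\|\nabla\tau(w)\|\ge1/\alpha$.*
3. *Let $0\le j<b$ and $W_j=\{w:|w_I|\le1\text{ whenever }\max I\ge j\}$. On $W_j$, we have $\tau\le20j+4$, and $\min\{\tau,20j-4\}$ depends only on the $w_I$ with $\max I<j$.*

*Proof.* Define
$$\mathrm{up}_I=20\max I+2+w_I,\qquad \mathrm{lo}_I=20\min I+2\max\{w_I-2,0\}.$$
For a leaf, let $\tau_I=\mathrm{up}_I$. For a node with children $I',I''$, let
$$\tau_I=\min\Big\{\mathrm{up}_I,\ \max\big\{\mathrm{lo}_I,\ \min\{\tau_{I'},\tau_{I''}\}\big\}\Big\}. \tag{6}$$
Let $\tau^0$ be the function at the root. It is $2$-Lipschitz for the maximum norm. Set $\tau(w)=\mathbb E\,\tau^0(w+\xi)$, where the $\xi_I$ are independent and have a fixed smooth density $\varphi$ supported in $[-1,1]$.

*Property 1.* Call $w$ generic if the distinct affine pieces of the functions $\mathrm{up}_I$ and $\mathrm{lo}_I$ take distinct values at $w$. Almost every point is generic. Near a generic point, $\tau^0$ coincides with one piece. Its gradient is then $0$, $e_I$ or $2e_I$ for some $I$, where $e_I$ is a coordinate vector.

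Every piece has constant term at least $-4$, so $\langle\nabla\tau^0(w),w\rangle\le\tau^0(w)+4$. Averaging, and using $|\langle\nabla\tau^0,\xi\rangle|\le2$, gives the three claims on $\nabla\tau$. Moving one derivative onto the density shows that each row of $\nabla^2\tau$ has absolute sum at most $2\int|\varphi'|$. This bounds the norm of the symmetric matrix $\nabla^2\tau$.

*Property 2.* Let $v>-2$ be generic. By induction, $\tau_I(v)>20\min I$ for all $I$. In particular, $\tau^0(v)>0$. Follow (6) down from the root, through nodes of equal value, until reaching a node $I$ with $\tau_I\in\{\mathrm{up}_I,\mathrm{lo}_I\}$. This value is not the constant $20\min I$, so $\nabla\tau^0(v)\in\{e_I,2e_I\}$.

Suppose that $I$ has a parent $P$. By genericity, $\tau^0=\tau_P<\mathrm{up}_P$, which forces $\mathrm{lo}_P<\mathrm{up}_P$. Hence $v_P<20|P|-14$ and $\mathrm{up}_P<20\min P+40|P|-32$. Therefore
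$$20\min I<\tau^0(v)<20\min I+80|I|-32.$$

Now let $w\ge-1$ and apply this to $v=w+\xi$. We obtain $\tau(w)\ge0$ and $\sum_I\partial_I\tau(w)\ge1$. Moreover, a non-root node with $\partial_I\tau(w)\ne0$ satisfies
$$\tau^0(w)-80|I|+30<20\min I<\tau^0(w)+2.$$
Since $\min I$ is a multiple of $|I|$, at most four nodes of each size qualify. Thus $\nabla\tau(w)$ has at most $4J+1\le\alpha^2$ nonzero entries, and the Cauchy–Schwarz inequality gives the claim.

*Property 3.* Call $I$ late if $\max I\ge j$, and suppose that $|v_I|\le2$ for all late nodes. For these nodes, $\mathrm{lo}_I=20\min I$ is constant and $\mathrm{up}_I\ge20j$. Going up from the leaf $\{j\}$ in (6) gives $\tau^0(v)\le20j+4$, so $\tau\le20j+4$ on $W_j$.

Truncation at $20j$ commutes with minima and maxima. By induction, $\min\{\tau^0(v),20j\}$ therefore does not depend on the late coordinates.

Finally, let $w,w'\in W_j$ differ only in late coordinates. If $\tau(w)<20j-4$, then $\tau^0(w+\xi)<20j$ for every $\xi$ in the cube. Hence $\tau^0(w'+\xi)=\tau^0(w+\xi)$, and $\tau(w')=\tau(w)$. Exchanging $w$ and $w'$ completes the proof. ∎

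### 3.2 Composition of chains

We use the clock to run $b$ copies of a chain one after another. Copy $j$ is fully switched on while the clock lies in $[20j-4,20j+4]$. On that interval, the clock has no effect on the function until copy $j$ is finished. The operation preserves both gradient bounds, $1$ and $B$, so it can be repeated any number of times.

**Lemma 3.4.** *Let $g$ be an $(N,H,\ell)$-chain with $H\ge\alpha^2$, and let $b\in\{1,2,4,\dots,2^J\}$. Then there is an $(N',H',\ell')$-chain with*
$$N'=b(N+1),\qquad H'=400bH,\qquad \ell'=\ell+\mathcal O(\alpha^2/H).$$

*Proof.* For $0\le j<b$, let $\zeta_j(\theta)=1-\chi(|\theta-20j|-3)$. This function equals $1$ when $|\theta-20j|\le4$ and $0$ when $|\theta-20j|\ge5$. Define
$$s=1-\sum_j\zeta_j,\qquad V(\theta)=20\int_0^\theta s,\qquad a_j=1-(1-\zeta_j)^2,\qquad q_j(\theta)=\int_{\theta-10}^{\theta}\zeta_j .$$
The new variables are $y=(w,z_0,\dots,z_{b-1})$, with $z_j\in\mathbb R^d$. Their number is $bd+2b-1\le3N'$. With $\theta=\tau(\alpha w/H)$ and $u_j=g(z_j)/H$, set
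$$G(y)=H\Big[V(\theta)+\sum_j\big(a_j(\theta)\psi(u_j)+q_j(\theta)\chi(u_j)\big)\Big].$$
A coordinate of stage $t$ in $z_j$ receives stage $j(N+1)+t$. The coordinate $w_I$ receives stage $(\max I+1)(N+1)$.

The functions $a_j$ and $q_j$ are supported in $[20j-5,20j+15]$. At any given point, all summands but one therefore vanish together with their derivatives. Let $j$ be the remaining index, put $u=u_j$, and write the bracket as $\Phi(\theta,u)$. At this point,
$$a_j=1-s^2,\qquad |a_j'|\le4s,\qquad 0\le q_j\le10.$$
Also, $q_j'=1-s$ if $s<1$, and $q_j'\in[-1,0]$ if $s=1$. Consequently,
$$\max\{7s,\chi(u)\}\le\Phi_\theta\le32s+\chi(u),\qquad \Phi_u=(1-s^2)\psi'(u)+q_j\chi'(u)\in[0,21]. \tag{7}$$
Since $w$ and $z_j$ are separate variables,
$$\|\nabla G\|^2=\alpha^2\Phi_\theta^2\,\|\nabla\tau\|^2+\Phi_u^2\,\|\nabla g(z_j)\|^2. \tag{8}$$

*(P1).* By (7), $\nabla G\ge0$. If $u\le1$, then
$$\|\nabla G\|^2\le(64\alpha s)^2+(1-s^2)^2B^2\le B^2.$$
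If $u>1$, then $\|\nabla G\|\le66\alpha+21B/40\le B$.

The first and second derivatives of $\Phi$ are $\mathcal O(1)$. The gradients of $\theta$ and $u$ are $\mathcal O(\alpha/H)$, and $\|\nabla^2\theta\|=\mathcal O(\alpha^2/H^2)$. Hence
$$\|\nabla^2G\|\le\Phi_u\|\nabla^2g(z_j)\|+\mathcal O(\alpha^2/H).$$
The first term is at most $\ell$, both for $u\le1$ and for $u>1$.

If $\theta\le20b-5$, then $G\le H(400b-100+13)\le H'$. So $G>H'$ implies $\theta>20b-5$, where $\Phi_\theta=20$ and $\Phi_u=0$. There, $\|\nabla G\|\le40\alpha=B/40$ and $\|\nabla^2G\|=\mathcal O(\alpha^2/H)$. The latter is at most $\ell'/40$ for a suitable absolute constant in $\ell'$.

*(P2).* Let $y\ge-1$. Since $\alpha/H\le1$, we have $\theta\ge0$, $u\ge0$ and $\alpha\|\nabla\tau\|\ge1$. In particular, $G\ge0$. If $u\le2$, then (7) and (8) give $\|\nabla G\|^2\ge49s^2+(1-s^2)^2\ge1$. If $u>2$, then $\Phi_\theta\ge1$, and again $\|\nabla G\|\ge1$.

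*(P3).* Write $t=j(N+1)+t'$ with $1\le t'\le N+1$, and let $y\in D_t$. Then $\alpha w/H\in W_j$, so $\theta\le20j+4$. Thus $G\le H'$, and the copies after $j$ do not contribute. The copies before $j$ involve only stages below $t$.

If $t'\le N$, then $u_j\le1$, and $u_j$ depends only on stages at most $t$. Since $\chi(u_j)=0$, the bracket is constant in $\theta$ on $[20j-4,20j+4]$. We may therefore replace $\theta$ by $\min\{\theta,20j-4\}$, which depends only on stages below $t$.

If $t'=N+1$, all of $z_j$ and all $w_I$ with $\max I\le j$ have stage at most $t$. When $j<b-1$, Property 3 of Lemma 3.3, applied with $j+1$, shows that $\theta$ depends on no other clock coordinate. When $j=b-1$, there is no other.

*(P4).* For $\theta\ge20b$, we have $\Phi=V(\theta)\ge20(\theta-20b)$. Hence $G\le3H'$ implies $\theta\le80b$. Since $\Phi_u=0$ for $u\ge3$,
$$\langle\nabla G(y),y\rangle\le H\Phi_\theta\,(\theta+6)+\Phi_u\langle\nabla g(z_j),z_j\rangle\le33\cdot86\,bH+420H\le20H'.\qquad∎$$

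**Proposition 3.5.** *For every $H_*\ge6J$, there is an $(N,H,\mathcal O(1))$-chain with $H\ge\alpha^2$ and*
$$10^{-6}H_*^{\,1-9/J}\le N\le H\le H_*.$$

*Proof.* Start from Lemma 3.2. While $400H\le H_*$, apply Lemma 3.4 with the largest admissible $b$ such that $400bH\le H_*$. At the end, $H>H_*/400$.

Every application except possibly the last has $b=2^J$, so there are $r\le1+(\log_2H_*)/J$ applications. Each preserves $N\le H$ and multiplies $H/N$ by at most $400$. Thus $N\ge H/(6\cdot400^r)$, which gives the stated bound. The increments of $\ell$ are dominated by a geometric series with sum $\mathcal O(1)$. ∎

## 4 Lower complexity bounds

### 4.1 Hiding the coordinates

Take the chain of Proposition 3.5. Let $D(y)$ be the distance from $y$ to the orthant $\{y\ge-1/2\}$. Let $\pi$ be its Moreau envelope given by $\pi=D^2$ if $D\le1/2$ and $\pi=D-1/4$ otherwise. The gradient of $\pi$ is $2$-Lipschitz, nonpositive, and supported on the coordinates below $-1/2$. Its norm is $\min\{1,2D\}$.

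With $R=40H$, define
$$F(y)=-H\psi\!\left(\frac{g(y)}H\right)+\pi(y),\qquad \rho(x)=R\,\psi\!\left(\frac{\|x\|}R\right)\frac{x}{\|x\|},\qquad m_0(x)=(B+2)\int_0^{\|x\|}\chi\!\left(\frac tR\right)dt,$$
where $\rho(0)=0$. For a matrix $U\in\mathbb R^{n\times d}$ with orthonormal columns, let
$$f_U(x)=F(U^\top\rho(x))+m_0(x).$$

**Lemma 4.1.** *The gradient of $f_U$ is $L_1$-Lipschitz for an absolute constant $L_1\ge1$, and*
$$f_U(0)-\inf f_U\le3H,\quad |f_U-m_0|\le123H,\quad \|\nabla f_U-\nabla m_0\|\le B+1,\quad\|\nabla f_U\|\le2B+3.$$
*Moreover, $\|\nabla f_U(x)\|>1/2$ whenever $g(U^\top\rho(x))\le H$.*

*Proof.* We have $F(0)\le0$, $-3H\le F(y)\le3H+\|y\|$ and $\|\nabla F\|\le B+1$. Since $B^2/H=\mathcal O(1)$, the gradient of $F$ is $\mathcal O(1)$-Lipschitz.

The map $\rho$ is the identity for $\|x\|\le2R$, and $\|\rho\|\le3R$. Its Jacobian has norm at most $1$ and is $\mathcal O(1/R)$-Lipschitz. Finally, $\|\nabla m_0\|\le B+2$, and $\nabla m_0$ is $\mathcal O(B/R)$-Lipschitz. As $B/R=\mathcal O(1)$, these facts give all claims but the last.

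Let $y=U^\top\rho(x)$ with $g(y)\le H$. The vector $-\nabla F(y)$ is the sum of the nonnegative vectors $\psi'(g/H)\nabla g$ and $-\nabla\pi$. If $y\ge-1$, the first has norm at least $1$ by (P2). Otherwise, the second has norm $1$. Hence $\|\nabla F(y)\|\ge1$. By (P4) and $\langle\nabla\pi(y),y\rangle\ge0$, we also have $\langle\nabla F(y),y\rangle\ge-20H$.

If $\|x\|\le R$, then $\|\nabla f_U(x)\|=\|\nabla F(y)\|\ge1$. If $\|x\|\ge2R$, then $\|\nabla f_U(x)\|\ge(B+2)-(B+1)=1$. In between, $\nabla f_U(x)=U\nabla F(y)+\lambda x/\|x\|$ with $\lambda\ge0$, and $\langle U\nabla F(y),x/\|x\|\rangle\ge-1/2$. Therefore $\|\nabla f_U(x)\|^2\ge1-\lambda+\lambda^2\ge3/4$. ∎

In the next theorem, the output of a method counts as its last query.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that the following statements hold under (1).*

*(a) For every deterministic method using function values, there is an $f$ satisfying A1, A2 and $\sup\|\nabla f\|\le\delta$ for which none of the first $c\,n\Lambda^{1-C/\kappa^2}$ queries is $\epsilon$-stationary.*

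*(b) Consider a randomized method that queries at most $n+1$ points per round and receives exact values and gradients. There is such an $f$ for which, with probability at least $1/2$, no query in the first $c\,\Lambda^{1-C/\kappa^2}$ rounds is $\epsilon$-stationary.*

*In both cases, A3 holds with $m\equiv0$. It also holds with a model $m$ that depends only on $n,x_0,L,\Delta,\delta,\epsilon$ and satisfies $\sup|f-m|\le\Delta$.*

*Proof.* Take
$$H_*=\frac{\Lambda}{492L_1},\qquad J=\min\left\{\Big\lfloor\frac{\kappa^2}{5\cdot8000^2}\Big\rfloor,\ \lceil\log_2\Lambda\rceil\right\}.$$
For $C$ large, we have $J\ge1$ and $H_*\ge6J$. Proposition 3.5 then gives $N\ge c\Lambda^{1-C/\kappa^2}$ and $N\le H\le\Lambda$.

By Lemma 4.1, the function $f(x)=4L_1f_U(x/(2L_1))$ satisfies the normalized A1 and A2, and $\|\nabla f\|\le5B\le\kappa$. The same rescaling of $m_0$ gives the second model in the statement. It thus suffices to choose $U$ so that $g(U^\top\rho(x))\le H$ at every query $x$ made to $f_U$.

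If $u$ is uniform on the unit sphere of a $p$-dimensional subspace, then $\mathbb P(|\langle u,v\rangle|\ge t\|v\|)\le2e^{-pt^2/2}$ for fixed $v\neq0$ [1, Lemma 2.2]. Since $\|\rho(x)\|\le120H$, condition (1) with $C$ large gives $d\le n/4$ and, for $p\ge n/4$,
$$\mathbb P\big(|\langle u,\rho(x)\rangle|\ge1/2\big)\le2\exp\!\left(-\frac{n}{8(240H)^2}\right)\le\frac1{6N^2(n+1)}. \tag{9}$$

Let $f^{(t)}$ be defined like $f_U$, but with the coordinates of $U^\top\rho(x)$ of stage greater than $t$ set to zero. It involves only the columns of $U$ of stage at most $t$.

*(a)* Split the queries into $N$ blocks of $\lfloor n/2\rfloor$ points, repeating the output if the method stops early. Answer the queries of block $t$ with $f^{(t-1)}$. After that block, choose the columns of stage $t$ one at a time. Each is a unit vector $u$ such that:

- $u$ is orthogonal to all previous columns and to $\rho(x)$ for every query $x$ of block $t$;
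- $|\langle u,\rho(x)\rangle|<1/2$ for every query $x$ made so far.

The first requirement leaves a subspace of dimension at least $n/4$. By (9) and a union bound, that subspace contains a unit vector meeting the second. After block $N$, choose the columns of stage $N+1$ in the same way.

For a query $x$ of block $t$, the vector $y=U^\top\rho(x)$ vanishes at stage $t$, and its later coordinates lie in $(-1/2,1/2)$. These coordinates do not affect $\pi$. By (P3), $f_U(x)=f^{(t-1)}(x)$ and $g(y)\le H$. All answers are therefore values of $f_U$, and none of the $N\lfloor n/2\rfloor$ queries is stationary.

*(b)* Draw $U$ uniformly, fix the seed of the method, and answer round $t$ with the values and gradients of $f^{(t)}$. The queries of round $t$ then depend only on the columns of stage below $t$. Conditionally on these columns, every other column is uniform on the unit sphere of a subspace of dimension at least $n-d$.

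Apply (9) and a union bound to the at most $3N^2(n+1)$ pairs of a query and a column. With probability at least $1/2$, every query $x$ of every round $t\le N$ satisfies $|\langle u,\rho(x)\rangle|<1/2$ for all columns $u$ of stage at least $t$. On this event, (P3) shows that $f_U=f^{(t)}$ near $x$ and that $g(U^\top\rho(x))\le H$. The simulated run is then the true run. Averaging over the seed yields a fixed $U$ with the required property. ∎

### 4.2 Consequences for the surrogate gain

**Corollary 4.3.** *Under (1), the bounds (2) hold. If it is also known that $\sup|f-m|\le\nu$, the same statement holds with $\Lambda=L\min\{\Delta,\nu\}/\epsilon^2$ in both (1) and (2).*

*Proof.* The first claim combines Theorems 2.3 and 4.2(a). For the second, the lower bound is Theorem 4.2(a) with $\min\{\Delta,\nu\}$ in place of $\Delta$. For the upper bound when $\nu<\Delta$, start from a point $x$ with $m(x)\le\inf m+\nu$. Such a point satisfies $f(x)-\inf f\le3\nu$. ∎

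The two errors penalized by Sobolev learning thus play very different roles in the worst case. A uniform value error $\nu<\Delta$ reduces the bound $\mathcal O(nL\Delta/\epsilon^2)$ in proportion to $\nu/\Delta$. A uniform gradient error saves at most a constant factor until it is within a factor of order $\sqrt{\log\Lambda}$ of the target tolerance.

**Corollary 4.4.** *Suppose that (1) holds with $C$ sufficiently large. Run Algorithm 3 of [12] with $\sigma_0=\sigma_{\min}=L$, acceptance parameter $\gamma>0$, and any deterministic training rule, which may use the model in A3. There is an instance of A1–A3 on which*
$$\eta(S)\ge\frac{c}{1+\gamma}\,\Lambda^{-C/\kappa^2}.$$

*Proof.* Let $\mathrm{FE}$ and $T$ be the numbers of evaluations and outer iterations needed to reach an $\epsilon$-stationary iterate. Put $\Gamma=\max\{81/2,4\gamma\}$. For these parameters, Lemma 2.3 and Theorem 2.4 of [12], whose proofs do not depend on the training rule, give
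$$T\le2\Gamma\Lambda,\qquad \mathrm{FE}\le4\eta(S)(n+1)\Gamma\Lambda+2(n+1)+T.$$
Since $\eta(S)\ge1/(2(n+1))$, it follows that $\mathrm{FE}\le8\eta(S)(n+1)\Gamma\Lambda+2(n+1)$. Compare this with Theorem 4.2(a). The additive $\mathcal O(n)$ term is absorbed because $\Lambda^{1-C/\kappa^2}\ge\sqrt\Lambda$ is large. ∎

For fixed $\gamma$ and $\delta\ge\epsilon\sqrt{\log\Lambda}$, the surrogate gain on these instances stays bounded away from zero. The ideal case $S\ge n$ would instead require $\eta(S)=\mathcal O(1/n)$.

## 5 Concluding remarks

We identified the gradient accuracy at which a surrogate starts to improve the worst-case complexity of deterministic derivative-free optimization in high dimension. Above the order $\epsilon\sqrt{\log\Lambda}$, no model class, training rule or acceptance test improves on finite differences by more than a constant factor. At any smaller order, Algorithm 1 saves an unbounded factor. The same threshold governs the number of gradient evaluations, even for randomized methods: this follows from Theorem 4.2(b), and from Algorithm 1 run with exact gradients.

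These results are asymptotic and do not conflict with the gains observed in [12] on problems of moderate dimension. Below the threshold, our bounds do not determine the exact size of the speed-up, which lies between the orders $e^{c\omega}$ and $e^{C\omega^2}$. We also leave open the case of small $n$, and whether the factor $n$ in Theorem 4.2(a) persists for arbitrary randomized methods.
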